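# Nearly Optimal Céa Estimates for Parametric p-Laplace Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For neural network approximations of parametric $p$-Laplace problems, the known Céa estimate bounds the error by the best approximation error to the power $\min\{2/p,p/2\}$. A fixed fraction of the approximation rate is thus lost, however smooth the solution is. We show that most of this loss can be avoided by using the energy differently: two trial functions are compared on each level band of their difference, and the majority of the bands decides. For the resulting loss function we prove a Céa estimate with exponent $1-d/k$. Here $d$ is the physical dimension, and the solution and the otherwise arbitrary ansatz class are bounded in a spatial Sobolev norm of order $k>d$. The exponent does not depend on $p$, and the constant depends neither on the number of parameters nor on the contrast of a material coefficient. Examples show that a new loss and some smoothness are both necessary, and that the exponent is optimal among contrast-independent estimates based on such comparisons.

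## 1 Introduction

A partial differential equation (PDE) with many parameters defines a function of many variables, even if its physical domain is two- or three-dimensional. Neural networks approximate such functions at rates that do not deteriorate with the number of variables, given enough smoothness (Gühring & Raslan, 2021) or Barron regularity (Barron, 1993). Since the solution is unknown, a solver has to select its network by a loss built from the data, such as the energy in the Deep Ritz Method (E & Yu, 2018). A Céa estimate tells us how much of the approximation rate survives this selection.

For the parametric $p$-Laplacian, such an estimate is the main theorem of *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs*, cited below as [BCD]. If the ansatz class approximates the solution with accuracy $\varepsilon$, then an energy minimizer has error $O(\varepsilon^\gamma)$, where
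$$\gamma:=\min\{2/p,\ p/2\}.$$
For $p=10$, this turns the Barron rate $n^{-1/2}$ into $n^{-1/10}$. In [BCD], the exponent is attributed to the non-linearity. For smooth problems, we find that it is mainly caused by adding up the energy over the whole domain.

The contributions of this paper are as follows:

- We construct a loss that uses only energies of networks of about twice the given size, and we prove a Céa estimate with exponent $1-d/k$. It holds for all $p\in(1,\infty)$ and in every $L^q$-norm of the gradient, including the maximum norm over space and parameters.
- We deduce nearly optimal rates. For smooth solutions, the loss of a fraction $1-\gamma$ of all derivatives becomes a loss of fewer than $d$ derivatives. For Barron solutions, $n^{-\gamma/2}$ becomes $n^{-(1-d/k)/2}$.
- We prove three lower bounds that delimit the result. We also extend it to solutions with singular points and, for $p>2$, to the range $k\le d$.

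### 1.1 Main Result and Related Work

We work with homogeneous Neumann conditions and postpone variants to Appendix C. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $\mathcal P\subseteq\mathbb R^{d_{\mathcal P}}$ an open set and $p\in(1,\infty)$. Consider
$$-\operatorname{div}_x\big(\mathbf a\,|\nabla_x\mathbf u^*|^{p-2}\nabla_x\mathbf u^*\big)=\mathbf f\quad\text{in }\mathcal P\times\Omega. \tag{1}$$
The coefficient $\mathbf a\in L^\infty(\mathcal P\times\Omega)$ is positive a.e., with no uniform lower bound required. The functionals $\mathbf f(\tau)\in W^{1,p}(\Omega)^*$ vanish on constants. A weak solution is a function $\mathbf u^*\in L^p(\mathcal P,W^{1,p}(\Omega))$ such that, for a.e. $\tau$, the slice $\mathbf u^*(\tau)$ minimizes
$$E_\tau(v):=\frac1p\int_\Omega \mathbf a(\tau,x)|\nabla v|^p\,dx-\langle\mathbf f(\tau),v\rangle .$$
The setting of [BCD, Theorem 1] is $\mathbf a\equiv1$, with the loss $\int_{\mathcal P}E_\tau\,d\tau$.

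To define the new loss, fix $m\in\mathbb N$ and $q\in[1,\infty]$. For Lipschitz functions $v,w$ on $\Omega$, put $z:=v-w$. Divide $[\inf z,\sup z]$ into $m$ intervals of equal length, with interiors $I_1,\dots,I_m$, and set
$$\phi_j(s):=\int_0^s\mathbb 1_{I_j}(t)\,dt,\qquad \Delta_j(v,w):=E_\tau\big(w+\phi_j(z)\big)-E_\tau(w).$$
The *splice* $w+\phi_j(z)$ has the gradient of $v$ on the *band* $\{z\in I_j\}$ and the gradient of $w$ elsewhere. If $v$ and $w$ are networks, it is built from these two networks and two ReLU units.

We write $w\preceq_\tau v$ if $\Delta_j(v,w)\ge0$ for at least $m/2$ indices $j$. In words, $w$ is at least as good as $v$ on half of the bands. For an ansatz class $M$, define
$$\mathcal L(\mathbf v):=\sup_{\mathbf w\in M}\big\|\mathbb 1_{\{\tau\,:\,\mathbf w(\tau)\preceq_\tau\mathbf v(\tau)\}}\,\nabla_x(\mathbf v-\mathbf w)\big\|_{L^q(\mathcal P\times\Omega)}. \tag{2}$$
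This involves neither $\mathbf u^*$ nor a dual norm. The optimization error and the best approximation error are
$$\delta(\mathbf v):=\mathcal L(\mathbf v)-\inf_M\mathcal L,\qquad \varepsilon_q:=\inf_{\mathbf w\in M}\|\nabla_x(\mathbf w-\mathbf u^*)\|_{L^q(\mathcal P\times\Omega)}.$$
Smoothness is measured in the physical variable only:
$$|v|_{k,q}:=\sum_{l=1}^k\|D^lv\|_{L^q(\Omega)},\qquad |\mathbf v|_{k,q}:=\big\|\tau\mapsto|\mathbf v(\tau)|_{k,q}\big\|_{L^q(\mathcal P)}.$$

**Theorem 1.** *Let $p\in(1,\infty)$, $q\in[1,\infty]$ and $m,k\in\mathbb N$ with $k>d$. Put*
$$\theta:=1-\frac dk .$$
*Let $\mathbf u^*$ be a weak solution of (1) and $M\subset L^p(\mathcal P,W^{1,p}(\Omega))$ any non-empty set. Assume that $|\mathbf u^*|_{k,q}\le R$ and $|\mathbf w|_{k,q}\le R$ for all $\mathbf w\in M$. Then every $\mathbf v\in M$ satisfies*
$$\|\nabla_x\mathbf v-\nabla_x\mathbf u^*\|_{L^q(\mathcal P\times\Omega)}\le\delta(\mathbf v)+C\,R^{1-\theta}\Big(\varepsilon_q+R\,m^{-\frac{k-1}{d}}\Big)^{\theta}.$$
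*The constant $C$ depends only on $p,q,k$ and $\Omega$. In particular, it is independent of $\mathcal P$, $d_{\mathcal P}$, $\mathbf a$, $\mathbf f$, $M$ and $m$.*

For $q=p\neq2$, the exponent exceeds that of [BCD] as soon as $k>d/(1-\gamma)$, and it tends to one as $k\to\infty$. For example, $p=10$, $d=2$ and $k=20$ give $\theta=0.9$ in place of $\gamma=0.2$. In the regime $k\sim d+d_{\mathcal P}$, where [BCD] uses smoothness against the curse of dimensionality, the loss disappears as the number of parameters grows.

Theorem 1 differs from the earlier result in two respects: it changes the loss, and it assumes the bound $R$. Section 3 shows that neither change improves $\gamma$ without the other. As in [BCD], we do not analyze quadrature or the optimization needed to make $\delta(\mathbf v)$ small. Minimizing (2) is a discontinuous min-max problem.

**Rates for Smooth Solutions.** Let $\mathcal P$ be a bounded Lipschitz domain, $q=p$, and $\mathbf u^*\in W^{k,p}(\mathcal P\times\Omega)$ with $k>d$. There is a $\mathrm{ReLU}^2$-architecture with $O(n)$ weights with the following property. If $M$ consists of its realizations with $|\mathbf w|_{k,p}\le C\|\mathbf u^*\|_{W^{k,p}}$ and if $m\ge n^{d/(d+d_{\mathcal P})}$, then
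$$\|\nabla_x(\mathbf v-\mathbf u^*)\|_{L^p}\le\delta(\mathbf v)+C\|\mathbf u^*\|_{W^{k,p}}\;n^{-\frac{k-1-d}{d+d_{\mathcal P}}}. \tag{3}$$
Here the constants also depend on $\mathcal P$, through the approximation step. The numerator of the exponent is $k-1$ for the approximation rate itself, and $\gamma(k-1)$ in [BCD].

**Rates for Barron Solutions.** Let $|\mathcal P|=1$, $q<\infty$ and $k>d$. Suppose that, for a signed measure $\nu$,
$$\mathbf u^*(\tau,x)=\int\tanh(\omega'\cdot\tau+\omega\cdot x+b)\,d\nu(\omega',\omega,b),\qquad\int(1+|\omega|)^k\,d|\nu|\le R_0.$$
Let $M$ consist of the networks $\sum_{i=1}^n c_i\tanh(\omega_i'\cdot\tau+\omega_i\cdot x+b_i)$ with $\sum_i|c_i|(1+|\omega_i|)^k\le R_0$. For $m\ge\sqrt n$,
$$\|\nabla_x(\mathbf v-\mathbf u^*)\|_{L^q}\le\delta(\mathbf v)+CR_0\,n^{-\frac12\left(1-\frac dk\right)}, \tag{4}$$
with $C$ independent of $d_{\mathcal P}$. Both rates are proved in Appendix A.2.

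**Related Work.** The closest results are [BCD] and Kaltenbach & Zeinhofer (2022). For finite elements, the exponent $\gamma$ appears in Chow (1989). Barrett & Liu (1993) and Diening & Růžička (2007) prove optimal estimates in the natural distance, which also give optimal Sobolev rates for linear elements under additional assumptions.

Recent alternatives to the energy loss minimize a dual norm of the residual. Muga et al. (2026, Theorem 4.2) obtain the Céa exponent $\min\{p-1,1/(p-1)\}\le\gamma$ in this way, and Choi et al. (2026) develop the approach for networks and parametric problems. Hu et al. (2026) approximate the flux. Cortés Castillo et al. (2026) reach the exponent one for strongly monotone Lipschitz fluxes, which excludes the $p$-Laplacian with $p\ne2$. We know of no earlier Céa estimate for general non-linear ansatz classes with an exponent above $\gamma$ when the gradient may degenerate.

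The tools in our proof have the following origins. Building an estimator from pairwise tests is an idea of Le Cam and Birgé, and (2) is modeled on Birgé (2006). Deciding a test by a majority of blocks is used by Lugosi & Mendelson (2020) for blocks of samples. Truncation at levels goes back to De Giorgi and Stampacchia. The quantitative Sard theorem, and its proof by local polynomial approximation, are due to Yomdin (1983). Example 3 adapts the construction of Whitney (1935). Our contribution is to use level bands as blocks and to count the wrong votes with Sard's theorem.

**Notation.** Bold letters denote functions of $(\tau,x)$. We write $\|\cdot\|_q$ for the $L^q$-norm, $\operatorname{osc}z:=\sup_\Omega z-\inf_\Omega z$ and $A(\xi):=|\xi|^{p-2}\xi$. The constants $c,C>0$ may change from line to line, and $s\asymp t$ means $ct\le s\le Ct$.

## 2 Proof of the Main Result

We first study a single comparison at a fixed parameter and then integrate over $\mathcal P$.

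### 2.1 Proof in the Non-Parametric Setting

We drop $\tau$ from the notation, so that $u^*$ minimizes $E$. The idea is that an accurate function $v$ can lose a band to $w$ only if the band contains a nearly critical point of $v-w$. A smooth function has few nearly critical values. Hence, if $v$ loses half of the bands, the range of $v-w$ must be short.

Let
$$\Psi(\xi,\zeta):=\tfrac1p|\xi+\zeta|^p-\tfrac1p|\xi|^p-A(\xi)\cdot\zeta .$$
There is a constant $c_p\ge1$, locally bounded in $p\in(1,\infty)$, such that
$$c_p^{-1}(|\xi|+|\zeta|)^{p-2}|\zeta|^2\le\Psi(\xi,\zeta)\le c_p(|\xi|+|\zeta|)^{p-2}|\zeta|^2. \tag{5}$$
This is standard; see Diening & Kreuzer (2008) or [BCD, Lemmas 11 and 12]. We abbreviate $\Psi_v:=\Psi(\nabla u^*,\nabla v-\nabla u^*)$.

**Lemma 2** (Energy of a Band). *Let $v,w$ be Lipschitz, $z=v-w$ and $\Omega_j:=\{x\in\Omega:z(x)\in I_j\}$.*

*(i) It holds that $\Delta_j(v,w)=\int_{\Omega_j}a\,(\Psi_v-\Psi_w)\,dx$.*

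*(ii) At least one of the relations $w\preceq v$ and $v\preceq w$ holds.*

*(iii) If $z$ is not constant and $\Delta_j(v,w)\ge0$, then $|\nabla z|\le K|\nabla v-\nabla u^*|$ on a subset of $\Omega_j$ of positive measure, where $K:=1+c_p^2$.*

*Proof.* **ad (i).** The Euler–Lagrange equation gives $E(y)-E(u^*)=\int_\Omega a\Psi_y\,dx$ for all $y\in W^{1,p}(\Omega)$. Apply this to $w$ and to $w+\phi_j(z)$, whose gradient is $\nabla w+\mathbb 1_{\Omega_j}\nabla z$.

**ad (ii).** Exchanging $v$ and $w$ reverses the order of the bands. By (i), $\Delta_j(w,v)=-\Delta_{m+1-j}(v,w)$.

**ad (iii).** Since $\Omega$ is connected, $\Omega_j$ is open and non-empty. By (i) and $a>0$, we have $\Psi_w\le\Psi_v$ on a subset of positive measure. At a point of this subset, put $r:=|\nabla w-\nabla u^*|$, $s:=|\nabla v-\nabla u^*|$ and $g(t):=(|\nabla u^*|+t)^{p-2}t$. By (5), $g(r)r\le c_p^2g(s)s$. The function $g$ is increasing because $p>1$. Therefore $r\le c_p^2s$, and $|\nabla z|\le r+s\le Ks$. ∎

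**Remark 3.** Since $\nabla z=0$ a.e. on each level set, (i) gives $\sum_j\Delta_j(v,w)=E(v)-E(w)$. The Ritz method thus decides by the sum of the numbers $\Delta_j$, whereas we decide by their median.

**Lemma 4** (Yomdin, 1983). *There is $Y=Y(d,k)\in\mathbb N$ with the following property. For every polynomial $P$ of degree less than $k$, every closed cube $Q\subset\mathbb R^d$ of side $h$ and every $\eta\ge0$, the set $P(\{x\in Q:|\nabla P(x)|\le\eta\})$ is covered by $Y$ closed intervals of length $\eta h$.*

*Proof.* We recall the short argument in Appendix A.1. ∎

**Lemma 5** (Counting the Votes). *Let $v,w$ be Lipschitz with $w\preceq v$, and let $z=v-w$. Suppose that $\Omega$ is covered by closed cubes $Q_1,\dots,Q_N$ of sides $h_i$, where $N\le c_0m$ and $c_0:=1/(8Y)$. Suppose that polynomials $P_i$ of degree less than $k$ and numbers $\eta_i\ge0$ satisfy*
$$h_i^{-1}|z-P_i|+|\nabla z-\nabla P_i|+|\nabla v-\nabla u^*|\le\eta_i\quad\text{a.e. in }Q_i\cap\Omega. \tag{6}$$
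*Then $\operatorname{osc}z\le4Y(K+3)\sum_ih_i\eta_i$.*

*Proof.* We may assume $\operatorname{osc}z>0$. Let $\Delta_j(v,w)\ge0$. By Lemma 2 (iii), there are an index $i$ and a point $x\in\Omega_j\cap Q_i$ at which (6) holds and $|\nabla z(x)|\le K\eta_i$. Then
$$|\nabla P_i(x)|\le(K+1)\eta_i,\qquad|z(x)-P_i(x)|\le h_i\eta_i.$$
By Lemma 4, the value $z(x)\in I_j$ lies in one of $Y$ intervals of length $(K+3)h_i\eta_i$. These intervals depend on $i$ but not on $j$.

An interval of length $t$ meets at most $2+tm/\operatorname{osc}z$ of the $I_j$. Counting the indices with $\Delta_j\ge0$, we get
$$\frac m2\le2YN+\frac{m}{\operatorname{osc}z}\,Y(K+3)\sum_ih_i\eta_i .$$
Since $2YN\le m/4$, the claim follows. ∎

We use three standard facts on Sobolev spaces (Stein, 1970; Adams & Fournier, 2003; Nirenberg, 1959). First, there is one linear extension operator that is bounded from $W^{l,q}(\Omega)$ to $W^{l,q}(\mathbb R^d)$ for all $l\ge0$ and $q\in[1,\infty]$. Second, $W^{k,1}$ embeds into $C^1$ on a closed cube if $k>d$. In particular, almost all slices in Theorem 1 are Lipschitz. Third, $\|\nabla z\|_q\le C\|z\|_q^{1-1/k}\|z\|_{W^{k,q}}^{1/k}$ for $k\ge2$. Subtracting the mean of $z$ turns this into
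$$\|\nabla z\|_q\le C(\operatorname{osc}z)^{1-1/k}\,|z|_{k,q}^{1/k}. \tag{7}$$

**Proposition 6.** *Let $k>d$ and $u^*,v,w\in W^{k,q}(\Omega)$ with $w\preceq v$. Put $\varepsilon:=\|\nabla v-\nabla u^*\|_q$ and $B:=|v-w|_{k,q}+|v-u^*|_{k,q}$. Then*
$$\|\nabla v-\nabla w\|_q\le C\,B^{1-\theta}\Big(\varepsilon+B\,m^{-\frac{k-1}d}\Big)^\theta,$$
*where $C$ depends only on $p,q,k$ and $\Omega$.*

*Proof.* We may assume $B>0$. Put $z:=v-w$ and $y:=v-u^*$. Extend both to a fixed cube $Q_0\supset\Omega$ by subtracting the mean, applying the extension operator and adding the mean back. The Poincaré and Hölder inequalities give
$$\|\nabla y\|_{L^1(Q_0)}\le C\varepsilon,\qquad\|D^ky\|_{L^1(Q_0)}+\|D^kz\|_{L^1(Q_0)}\le CB .$$

On the unit cube, the embedding into $C^1$ and the Bramble–Hilbert lemma provide, for each $g\in W^{k,1}$, a polynomial $P$ of degree less than $k$ with $\|g-P\|_{C^1}\le C\|D^kg\|_1$. By equivalence of norms on polynomials, this also yields $\|\nabla g\|_\infty\le C(\|\nabla g\|_1+\|D^kg\|_1)$.

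Divide $Q_0$ into $\ell^d$ equal cubes $Q_i$ of side $h\asymp1/\ell$. Rescaling the two inequalities shows that (6) holds with
$$\eta_i:=Ch^{-d}\int_{Q_i}\Big(|\nabla y|+h^{k-1}|D^ky|+h^{k-1}|D^kz|\Big)\,dx .$$
Lemma 5 gives
$$\operatorname{osc}z\le C\ell^{d-1}\big(\varepsilon+\ell^{1-k}B\big)\qquad\text{for all }\ell\in\mathbb N\text{ with }\ell^d\le c_0m .$$

Let $\lambda:=\min\{(B/\varepsilon)^{1/(k-1)},(c_0m)^{1/d}\}$, with $B/0=\infty$. If $\lambda\ge1$, the choice $\ell=\lfloor\lambda\rfloor$ gives $\operatorname{osc}z\le CB\lambda^{d-k}$. If $\lambda<1$, the same bound follows from $\operatorname{osc}z\le CB$. By (7) and $(k-d)(1-1/k)=(k-1)\theta$,
$$\|\nabla z\|_q\le CB\,\big(\lambda^{1-k}\big)^\theta\le CB\Big(\frac\varepsilon B+m^{-\frac{k-1}d}\Big)^\theta. \qquad ∎$$

### 2.2 Proof in the Parametric Setting

The constant in Proposition 6 does not depend on $a$ or $f$, so it is the same for all parameters. The sets of parameters in (2) are measurable, because Lemma 2 (i) expresses $\Delta_j$ as the integral over $\Omega$ of a jointly measurable function.

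**Lemma 7** (Céa Lemma). *Let $M$ consist of functions with a.e. Lipschitz slices, and let $\sup_{\mathbf w\in M}\|\nabla_x\mathbf w\|_q<\infty$. Then, for all $\mathbf v,\mathbf w\in M$,*
$$\|\nabla_x(\mathbf v-\mathbf u^*)\|_q\le\delta(\mathbf v)+2\mathcal L(\mathbf w)+\|\nabla_x(\mathbf w-\mathbf u^*)\|_q .$$

*Proof.* By Lemma 2 (ii), the sets $\{\tau:\mathbf w(\tau)\preceq_\tau\mathbf v(\tau)\}$ and $\{\tau:\mathbf v(\tau)\preceq_\tau\mathbf w(\tau)\}$ cover $\mathcal P$ up to a null set. Hence
$$\|\nabla_x(\mathbf v-\mathbf w)\|_q\le\mathcal L(\mathbf v)+\mathcal L(\mathbf w)\le\delta(\mathbf v)+2\mathcal L(\mathbf w),$$
and the triangle inequality finishes the proof. ∎

*Proof of Theorem 1.* Let $\mathbf w,\tilde{\mathbf w}\in M$, and put
$$e(\tau):=\|\nabla\mathbf w(\tau)-\nabla\mathbf u^*(\tau)\|_{L^q(\Omega)},\qquad B(\tau):=|\mathbf w(\tau)-\tilde{\mathbf w}(\tau)|_{k,q}+|\mathbf w(\tau)-\mathbf u^*(\tau)|_{k,q}.$$
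Then $\|B\|_{L^q(\mathcal P)}\le4R$. For a.e. $\tau$ with $\tilde{\mathbf w}(\tau)\preceq_\tau\mathbf w(\tau)$, Proposition 6 gives
$$\|\nabla\mathbf w(\tau)-\nabla\tilde{\mathbf w}(\tau)\|_{L^q(\Omega)}\le CB(\tau)^{1-\theta}\Big(e(\tau)+B(\tau)m^{-\frac{k-1}d}\Big)^\theta .$$
We take the $L^q$-norm over these $\tau$, use Hölder's inequality in the form $\|F^{1-\theta}G^\theta\|_q\le\|F\|_q^{1-\theta}\|G\|_q^\theta$, and take the supremum over $\tilde{\mathbf w}$. This yields
$$\mathcal L(\mathbf w)\le CR^{1-\theta}\Big(\|e\|_q+Rm^{-\frac{k-1}d}\Big)^\theta .$$
Moreover, $\|e\|_q=\|\nabla_x(\mathbf w-\mathbf u^*)\|_q\le2R$, so $\|e\|_q\le(2R)^{1-\theta}\|e\|_q^\theta$. Insert both bounds into Lemma 7 and take the infimum over $\mathbf w$. ∎

## 3 Examples

The following three examples are lower bounds. None of them needs a parameter.

**Example 1** (Smoothness Alone Does Not Improve $\gamma$). Let $a\equiv1$, $p\ne2$ and $\Omega=B_3(0)$. Let $u^*$ be radial, with radial derivative $\exp(-1/((r-1)(2-r)))$ for $1<r<2$ and zero otherwise. Then $u^*$ is smooth and solves the Neumann problem with some $f\in C_c^\infty(\Omega)$. Fix non-zero functions $\varphi_0\in C_c^\infty(\{|x|<1\})$ and $\varphi_1\in C_c^\infty(\{1<|x|<2\})$. By (5), for small $s>0$,
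$$E(u^*+s\varphi_0)-E(u^*)\asymp s^p,\qquad E(u^*+s\varphi_1)-E(u^*)\asymp s^2 .$$
For $p>2$, take
$$M=\{0,\ u^*+\varepsilon\varphi_1,\ u^*+c\,\varepsilon^\gamma\varphi_0\},$$
and for $p<2$ exchange $\varphi_0$ and $\varphi_1$. For a small fixed $c$ and all small $\varepsilon$, the third element has the least energy. Its error is of order $\varepsilon^\gamma$, although the best approximation error is $O(\varepsilon)$ and $M$ is bounded in every $C^k$.

The residuals of $u^*+s\varphi_0$ and $u^*+s\varphi_1$ have dual norms of order $s^{p-1}$ and $s$. The same construction therefore limits residual minimization to the exponent $\min\{p-1,1/(p-1)\}$.

For the other two examples, a *splicing rule* is any deterministic method that accesses $f$ only through the numbers $E(w+\phi(v-w))-E(w)$, with $v,w\in M$ and $\phi$ Lipschitz. It may use infinitely many of them, and its output need not lie in $M$. Minimizing (2) is such a rule.

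Both examples use functions $w,z_0,y$ with $|\nabla z_0||\nabla y|=0$ a.e. We put $z:=z_0+y$ and $M:=\{w,w+z\}$, and consider the two solutions and right-hand sides
$$u_0:=w,\qquad u_1:=w+z_0-y,\qquad\langle f_i,\varphi\rangle:=\int_\Omega aA(\nabla u_i)\cdot\nabla\varphi\,dx .$$
Both problems have $\varepsilon_q\le2\|\nabla y\|_q$. Suppose that
$$\langle f_1-f_0,\phi(z)\rangle=0\quad\text{for all Lipschitz }\phi. \tag{8}$$
Then a splicing rule returns the same function for both problems, so its error is at least $\frac12\|\nabla z_0\|_q$ for one of them.

**Example 2** (Splicing Alone Does Not Improve $\gamma$). Let $a\equiv1$, $p\neq2$ and $\Omega=(0,4)$. Let $y$ be the tent on $(0,2)$ with height $s$ and slopes $\pm s$. Let $z_0$ consist of $N$ tents on $(2,4)$ with height $s$ and slopes $\pm Ns$. Both vanish elsewhere. Let $w'=b$ on $(0,2)$ and $w'=1-b$ on $(2,4)$, where $b=1$ if $p>2$ and $b=0$ if $p<2$.

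With $g_b(t):=A(b+t)-A(b-t)$, integration over the sides of the tents gives
$$\langle f_1-f_0,\phi(z)\rangle=\big(\phi(s)-\phi(0)\big)\big(Ng_{1-b}(Ns)-g_b(s)\big).$$
We have $g_0(t)=2t^{p-1}$ and $g_1(t)\asymp t$ on $(0,1]$. For $s\le1/N$, the quotient $Ng_{1-b}(Ns)/g_b(s)$ is thus of order $N^ps^{p-2}$ if $p>2$, and of order $N^2s^{2-p}$ if $p<2$. For large $N$, it equals one at some $s\in(0,1/N)$, and there $Ns\asymp s^\gamma$. Hence (8) holds with $\varepsilon_q\le Cs$ and $\|\nabla z_0\|_q\asymp s^\gamma$. All functions involved have uniformly bounded gradients.

**Example 3** (Optimality of $\theta$). Let $p\in(1,\infty)$, $\Omega=(0,1)^d$, $k>d$ and $w=0$. Let $n\ge2$ be a power of two and $\varepsilon:=n^{1-k}$. Lemma 8 in Appendix A.2 provides a smooth function $z_0$ with the following properties:

- $|z_0|_{k,\infty}\le C$ and $\|\nabla z_0\|_1\ge c\,\varepsilon^\theta$;
- its range is $T:=[0,(n^d-1)n^{-k}]$;
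- for each $i=0,\dots,n^d-1$, it equals $in^{-k}$ on a cube $Q_i$ of side $1/(2n)$.

Let $y$ consist of rescaled copies of one smooth non-negative bump, of height $n^{-k}$, supported inside $Q_0,\dots,Q_{n^d-2}$. Let $U$ be the union of these cubes. Then $|y|_{k,\infty}\le C$, $\|\nabla y\|_\infty\le C\varepsilon$ and $z(U)=T$.

Consider the images of the measures $|\nabla z_0|^p\,dx$ and $|\nabla y|^p\,dx$ under $z$. By the coarea formula and Sard's theorem, they have densities $\varrho_+$ and $\varrho_-$ that are positive a.e. on $T$. Choose Borel versions with values in $(0,\infty)$ on $T$, and set
$$a:=\frac{\varrho_-}{\varrho_++\varrho_-}(z)\ \text{ in }\Omega\setminus U,\qquad a:=\frac{\varrho_+}{\varrho_++\varrho_-}(z)\ \text{ in }U .$$
Then $0<a<1$, $f_0=0$ and
$$\langle f_1,\phi(z)\rangle=\int_\Omega a\,\phi'(z)\big(|\nabla z_0|^p-|\nabla y|^p\big)\,dx=\int_T\phi'\,\frac{\varrho_-\varrho_+-\varrho_+\varrho_-}{\varrho_++\varrho_-}\,dt=0 .$$
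So (8) holds. Every splicing rule has an error of at least $c\,\varepsilon^\theta$ on a problem with $R\le C$ and $\varepsilon_q\le C\varepsilon$.

**Discussion.** For all $p$, $q$ and $k>d$, no splicing rule admits an exponent larger than $1-d/k$ with a constant independent of the coefficient. For the single coefficient $a\equiv1$, a larger exponent is possible in some cases; see Theorem 10. We do not determine the optimal exponent for that coefficient.

## A Proofs

### A.1 Proof of Lemma 4

By scaling, let $Q=[0,1]^d$. Let $V$ be the set to be covered. We regard $\eta$ and the coefficients of $P$ as parameters. By semialgebraic choice, there is a map $\chi:V\to Q$, semialgebraic jointly in its argument and the parameters, with $P(\chi(s))=s$ and $|\nabla P(\chi(s))|\le\eta$.

By cell decomposition (van den Dries, 1998), $V$ splits into points and open intervals on which $\chi$ is $C^1$ with monotone components. Their number is bounded independently of the parameters. Each such interval $I$ satisfies
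$$|I|=\int_I\nabla P(\chi)\cdot\chi'\,ds\le\eta\sum_{i=1}^d\int_I|\chi_i'|\,ds\le d\,\eta .\qquad ∎$$

### A.2 The Remaining Proofs

*Proof of (3).* Extend $\mathbf u^*$ to the whole space. Let $\mathbf w$ be its quasi-interpolant by tensor-product B-splines of degree $k$ on a uniform grid of width $h=n^{-1/(d+d_{\mathcal P})}$. The standard spline estimates (Schumaker, 2007) give
$$\|\mathbf w-\mathbf u^*\|_{W^{l,p}}\le Ch^{k-l}\|\mathbf u^*\|_{W^{k,p}},\qquad0\le l\le k .$$
Only $O(n)$ B-splines meet $\mathcal P\times\Omega$.

A univariate B-spline is a linear combination of $k+2$ translates of $t_+^k=t_+^2\,t^{k-2}$. Since $t^2=t_+^2+(-t)_+^2$ and $4st=(s+t)^2-(s-t)^2$, products and the identity are $\mathrm{ReLU}^2$-networks of fixed size. So $\mathbf w$ is realized exactly by an architecture with $O(n)$ weights. Theorem 1 applies with $R=C\|\mathbf u^*\|_{W^{k,p}}$, $\varepsilon_p\le CRh^{k-1}$ and $m\ge h^{-d}$. It remains to note that $\theta(k-1)>k-1-d$. ∎

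*Proof of (4).* All derivatives of $\tanh$ are bounded, so we may take $R=CR_0$. We use the sampling argument of Maurey and Barron. We may assume $R_1:=\int(1+|\omega|)^kd|\nu|>0$. Draw $n$ independent neurons from the probability measure $R_1^{-1}(1+|\omega|)^k|\nu|$. Give them the coefficients $\pm R_1n^{-1}(1+|\omega_i|)^{-k}$, with the sign of $\nu$.

The resulting network $\mathbf w$ lies in $M$. At each point, $\nabla_x\mathbf w$ is an average of $n$ independent vectors with mean $\nabla_x\mathbf u^*$ and length at most $R_0$. Hoeffding's inequality gives $\mathbb E|\nabla_x(\mathbf w-\mathbf u^*)|^q\le CR_0^qn^{-q/2}$. Integrating, we find $\varepsilon_q\le CR_0n^{-1/2}$. Finally, $m^{-(k-1)/d}\le m^{-1}\le n^{-1/2}$, and Theorem 1 gives (4). ∎

**Lemma 8.** *A function $z_0$ with the properties listed in Example 3 exists, with constants depending only on $d$ and $k$.*

*Proof.* For $0\le i<n$ with binary expansion $i=\sum_lb_l2^l$, put $\pi(i):=\sum_lb_l2^{dl}$. Let $H:=n^{-k}\pi(n-1)$. Then $H\le1$ and $H\asymp n^{d-k}$.

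Fix a smooth monotone step that is constant near its endpoints. A *transition* of height $t\le1$ is a copy of this step rescaled to height $t$ and length $c_1t^{1/k}$. Its derivatives of orders $1,\dots,k$ are bounded independently of $t$.

We build $\zeta:[0,1]\to[0,H]$ from left to right. It first takes the values $n^{-k}\pi(i)$, $i=0,\dots,n-1$, on intervals of length $1/(2n)$ joined by transitions. It then makes $\lceil H^{-1/k}\rceil$ transitions back and forth between $H$ and $0$, and stays constant afterwards.

To see that this fits into $[0,1]$, let $2^l$ be the largest power of two dividing $i\ge1$. Then $0<\pi(i)-\pi(i-1)\le2^{dl}$, and there are $n2^{-l-1}$ such indices $i<n$. The total length of the transitions is therefore at most
$$c_1\sum_{l\ge0}2^{-l(1-d/k)}+2c_1 .$$
Since $k>d$, this is at most $1/2$ for a small $c_1$.

Put $z_0(x):=\sum_{r=1}^d2^{r-1}\zeta(x_r)$. The map $(i_1,\dots,i_d)\mapsto\sum_r2^{r-1}\pi(i_r)$ interleaves binary digits, so it is a bijection onto $\{0,\dots,n^d-1\}$. This gives the cubes $Q_i$ and the range $T$. Finally, $\|\partial_1z_0\|_1\ge H^{1-1/k}\ge c\,n^{-(k-1)\theta}$. ∎

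## B Weaker Smoothness Assumptions

### B.1 Singular Points

Solutions of the $p$-Laplace equation are often singular at their critical points. The model case is $|x-x_0|^{p/(p-1)}$, whose $p$-Laplacian is constant. The exponent $\theta$ persists for such singularities, even if their location is unknown and depends on $\tau$.

Let $\mathcal K(k,J,R)$ consist of the restrictions to $\Omega$ of $R$-Lipschitz functions $y$ on $\mathbb R^d$ with the following property: outside some non-empty set $S_y\subset\overline\Omega$ of at most $J$ points, $y$ is $C^k$ and $|D^ky|\le R\operatorname{dist}(\cdot,S_y)^{1-k}$. For $x_0\in\overline\Omega$ and every $k$, the model singularity belongs to this class with a suitable $R$.

**Theorem 9.** *Let $1\le q\le d<k$ and $|\mathcal P|=1$. Let $\mathbf u^*$ be any weak solution of (1). Suppose that each $\mathbf w\in M$ has its slices in $\mathcal K(k,J,R)$ for a.e. $\tau$. Then every $\mathbf v\in M$ satisfies*
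$$\|\nabla_x(\mathbf v-\mathbf u^*)\|_q\le\delta(\mathbf v)+C\varepsilon_\infty+CR^{1-\theta}\Big(\varepsilon_\infty+Rm^{-\frac{k-1}{d+1}}\Big)^\theta,$$
*where $C$ depends only on $p,q,k,J$ and $\Omega$.*

*Proof.* Let $v,w\in\mathcal K(k,J,R)$ with $w\preceq v$. Put $z:=v-w$, $\varepsilon:=\|\nabla v-\nabla u^*\|_\infty$ and $\rho:=\operatorname{dist}(\cdot,S_v\cup S_w)$. Let $0<h\le h_0:=1/(4\sqrt d)$, $r_l:=2^{-l}\operatorname{diam}\Omega$ and $l_0:=\lceil k\log_2(1/h)\rceil$.

For $0\le l<l_0$, cover $\{x\in\Omega:r_l/2<\rho\le r_l\}$ by $Ch^{-d}$ cubes of side $hr_l$ that meet this set. On these cubes $\rho\ge r_l/4$, so Taylor's theorem gives (6) with $\eta_i=\varepsilon+CRh^{k-1}$. The rest of $\Omega$ is covered by $2J$ cubes of side $2r_{l_0}\le Ch^k$. There, (6) holds with constant polynomials and $\eta_i=\varepsilon+CR$.

Altogether, $N\le Ch^{-d-1}$ and $\sum_ih_i\eta_i\le Ch^{1-d}(\varepsilon+Rh^{k-1})$. Choose
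$$h:=(\varepsilon/R)^{1/(k-1)}+C_1m^{-1/(d+1)},$$
with $C_1$ so large that $N\le c_0m$. Lemma 5 gives $\operatorname{osc}z\le CRh^{k-d}$. If this $h$ exceeds $h_0$, the same bound follows from Lipschitz continuity.

Now let $x\in\Omega$ and $0<r\le\rho(x)/2$. On $B_r(x)$, the function $z$ differs from its Taylor polynomial of degree $k-1$ at $x$ by at most $CRr^k\rho(x)^{1-k}$. The set $B_r(x)\cap\Omega$ contains a ball of radius $cr$. Equivalence of norms on polynomials yields
$$|\nabla z(x)|\le C\big(r^{-1}\operatorname{osc}z+R\,(r/\rho(x))^{k-1}\big).$$
For $r>\rho(x)/2$, this holds by the Lipschitz bound. Optimizing over $r>0$ gives $|\nabla z|\le CR^{1/k}(\operatorname{osc}z/\rho)^{1-1/k}$.

Since $q\le d$, the $L^q(\Omega)$-norm of $\rho^{-(1-1/k)}$ is at most $C$. Hence $\|\nabla z\|_q\le CRh^{(k-1)\theta}$. Applied to slices, this shows that
$$\mathcal L(\mathbf w)\le CR^{1-\theta}\Big(\|\nabla_x(\mathbf w-\mathbf u^*)\|_\infty+Rm^{-\frac{k-1}{d+1}}\Big)^\theta$$
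for all $\mathbf w\in M$. Lemma 7 completes the proof. ∎

### B.2 High-Dimensional Physical Domains

For $\mathbf a\equiv1$ and $p>2$, the condition $k>d$ can be removed and the exponent improved.

**Theorem 10.** *Let $\mathbf a\equiv1$, $p>2$, $d\ge2$, $k\ge2$ and $q=\infty$. Let the Lipschitz domain $\Omega$ be semialgebraic, for instance a cube or a ball. Put*
$$\alpha:=1-\frac2p,\qquad\beta:=\frac{d-1}{k-1},\qquad\kappa:=1-\frac{\alpha\beta}{\alpha+\beta},\qquad\theta^*:=\Big(1-\frac1k\Big)\kappa .$$
*If $|\mathbf u^*|_{k,\infty}\le R$ and $|\mathbf w|_{k,\infty}\le R$ for all $\mathbf w\in M$, then every $\mathbf v\in M$ satisfies*
$$\|\nabla_x(\mathbf v-\mathbf u^*)\|_\infty\le\delta(\mathbf v)+C(\log2m)^{d+1}R^{1-\theta^*}\Big(\varepsilon_\infty+Rm^{-\frac{k-1}d}\Big)^{\theta^*},$$
*where $C$ depends only on $p,k$ and $\Omega$.*

Since $\theta=(1-1/k)(1-\beta)$, we have $\theta^*>\theta$. If $d\to\infty$ and $k/d\to s$, then
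$$\theta^*\to\frac{2+(p-2)s}{p+(p-2)s},$$
which exceeds $2/p$ for every $s>0$.

The proof needs two lemmas. The first is a level-set iteration in the manner of De Giorgi. The second is in the spirit of Yomdin (2008).

**Lemma 11.** *Let $U$ be a bounded Lipschitz domain, $g$ a Lipschitz function on $U$, $G>0$ and $\sigma\in(0,1/2)$. Let $I_j=(t_{j-1},t_j)$ be consecutive intervals of length $b$, and $U_j:=\{g\in I_j\}$. Then at most $C(U)(1+G/b)\log(1/\sigma)$ indices satisfy both $|U_j|\ge\sigma|U|$ and $\int_{U_j}|\nabla g|\le G|U_j|$.*

*Proof.* Normalize the measure so that $|U|=1$. Put $\mu_j:=|\{g\le t_j\}|$ and $\mu_j':=|\{g\ge t_j\}|$. For an index as in the statement, the $L^1$-Poincaré inequality for the truncation of $g$ to $\overline{I_j}$ gives
$$b\min\{\mu_{j-1},\mu_j'\}\le CG|U_j| .$$
If the minimum is $\mu_{j-1}$, then
$$\mu_j\ge\mu_{j-1}+|U_j|\ge\max\{\sigma,(1+b/(CG))\mu_{j-1}\}.$$
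As $\mu_j$ is non-decreasing and at most one, this happens for at most $1+(1+CG/b)\log(1/\sigma)$ indices. The other case follows by considering $-g$. ∎

**Lemma 12.** *For every semialgebraic family of subsets of the unit ball of $\mathbb R^d$, there is a constant $C$ with the following property. For $\sigma\in(0,1/2)$, each member contains at most $C\log^{d-1}(1/\sigma)$ disjoint sets $\psi((0,1)^d)$ that cover it up to measure $C\sigma$. The maps $\psi$ are $C^1$-diffeomorphisms with $|D\psi|\le C$ and $\sup|\det D\psi|\le C\inf|\det D\psi|$.*

*Proof.* We use induction on $d$. For $d=1$, each member consists of boundedly many points and intervals, and affine maps suffice.

For $d\ge2$, we use the L-regular decomposition with parameters (Kurdyka & Parusiński, 2006). Up to a null set, it splits each member into boundedly many disjoint cells which, in suitable orthonormal coordinates, have the form
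$$\{(x',x_d):x'\in X',\ g_-(x')<x_d<g_+(x')\}.$$
Here $X'$ is open, the functions $g_\pm$ are $C^1$ with $|\nabla g_\pm|\le C$, and all these data vary in semialgebraic families.

Discard the part where $g_+-g_-\le\sigma$. Split the rest of $X'$ into $C\log(1/\sigma)$ sets of the form $\{r<g_+-g_-\le2r\}$. Apply the induction hypothesis to these sets, with $r$ as an additional parameter and $\sigma^2$ in place of $\sigma$. Lift each resulting map $\psi'$ to
$$\psi(s',s_d):=\Big(\psi'(s'),\ \big((1-s_d)g_-+s_dg_+\big)(\psi'(s'))\Big).$$
Its derivative is bounded, and its Jacobian determinant is $(g_+-g_-)(\psi')\det D\psi'$. The uncovered measure is at most $C\sigma+C\sigma^2\log(1/\sigma)\le C\sigma$. ∎

*Proof of Theorem 10.* Dividing all functions by $R$ and $f$ by $R^{p-1}$ does not change $\preceq$, so let $R=1$. Fix a parameter and slices $w\preceq v$. Put
$$z:=v-w,\qquad L:=\log2m,\qquad\varepsilon:=\|\nabla v-\nabla u^*\|_\infty+m^{-(k-1)/d}.$$
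By (7) and Lemma 7, it suffices to prove
$$\operatorname{osc}z\le CL^{d+1}\varepsilon^\kappa. \tag{9}$$

Since $\operatorname{osc}z\le C$ and $0<\kappa<1$, we may assume that $m$ is large and $\varepsilon\le\min\{1,\operatorname{osc}z\}$. Let $b:=\operatorname{osc}z/m$. The Lipschitz constant of $z$ is at most $C$, so every band has measure $|\Omega_j|\ge cb^d$. Both $\varepsilon$ and $b$ are bounded below by fixed negative powers of $m$. We can thus choose $\sigma$ as a fixed negative power of $m$ with
$$\sigma(L+|\Omega|)\le\varepsilon^p|\Omega_j|\quad\text{for all }j. \tag{10}$$

*Step 1: Pieces on which $|\nabla u^*|$ is comparable to a constant.* Put $\lambda:=\varepsilon^{\alpha/(\alpha+\beta)}\in[\varepsilon,1]$ and $h:=\lambda^{1/(k-1)}$. These choices give
$$h^{1-d}\varepsilon=\varepsilon^\kappa,\qquad\lambda^{p-2}\varepsilon^2=\varepsilon^{\kappa p},\qquad h^{-d}\le m^{\alpha/(\alpha+\beta)}. \tag{11}$$
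Cover $\Omega$ by $Ch^{-d}$ grid cubes $Q$ of side $h$. Extension and Taylor's theorem give polynomial maps $P_Q$ of degree at most $k-2$ with $|\nabla u^*-P_Q|\le C_1\lambda$ in $Q\cap\Omega$. For $\Lambda=2^iC_1\lambda$ with $i\ge1$, consider
$$X_{Q,\Lambda}:=\{x\in Q\cap\Omega:\Lambda\le|P_Q(x)|<2\Lambda\}.$$
For each $Q$, at most $CL$ of these sets are non-empty. On $X_{Q,\Lambda}$ we have $\Lambda/2\le|\nabla u^*|\le3\Lambda$, and outside all of them $|\nabla u^*|\le3C_1\lambda$.

After rescaling, these sets belong to a single semialgebraic family. Lemma 12 provides at most $Ch^{-d}L^d$ disjoint pieces $Z=\psi((0,1)^d)$, with $|D\psi|\le Ch$, that cover their union up to measure $C\sigma L$.

*Step 2: Pointwise bounds.* For $p>2$, (5) reads $\Psi(\xi,\zeta)\asymp|\zeta|^p+|\xi|^{p-2}|\zeta|^2$. Since $|\nabla z|\le|\nabla w-\nabla u^*|+\varepsilon$,
$$\Psi_w-\Psi_v\ge c\big(|\nabla z|^p+|\nabla u^*|^{p-2}|\nabla z|^2\big)-C\big(\varepsilon^p+|\nabla u^*|^{p-2}\varepsilon^2\big).$$
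Consequently, for a constant $C_2$,
$$\Psi_w-\Psi_v-c|\nabla z|^p\ge\begin{cases}c\Lambda^{p-2}\big(|\nabla z|^2-C_2\varepsilon^2\big)&\text{on }X_{Q,\Lambda},\\-C\varepsilon^{\kappa p}&\text{outside all }X_{Q,\Lambda},\\-C&\text{everywhere.}\end{cases} \tag{12}$$

*Step 3: Counting the votes.* Call $j$ *exceptional* if some piece $Z$ satisfies
$$|Z\cap\Omega_j|\ge\sigma|Z|\qquad\text{and}\qquad\int_{Z\cap\Omega_j}|\nabla z|^2\le C_2\varepsilon^2|Z\cap\Omega_j| .$$
The Jacobian determinant of $\psi$ is comparable to a constant. Hence $g:=z\circ\psi$ then satisfies $|U_j|\ge c\sigma$ and $\int_{U_j}|\nabla g|\le Ch\varepsilon|U_j|$ on the unit cube. By Lemma 11, applied to each piece, there are at most $Ch^{-d}L^{d+1}(1+h\varepsilon/b)$ exceptional indices.

Let $j$ be non-exceptional with $\Delta_j(v,w)\ge0$, and integrate (12) over $\Omega_j$. Pieces with $|Z\cap\Omega_j|\ge\sigma|Z|$ contribute non-negatively to the right-hand side. The other pieces and the uncovered set occupy a part of $\Omega_j$ of measure at most $\sigma|\Omega|+C\sigma L$. Lemma 2 (i) and (10) therefore give
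$$\int_{\Omega_j}|\nabla z|^p\le C\varepsilon^{\kappa p}|\Omega_j| .$$
By Hölder's inequality and Lemma 11 on $\Omega$, there are at most $CL(1+\varepsilon^\kappa/b)$ such indices.

Adding the two counts and using (11), we obtain
$$\frac m2\le CL^{d+1}m^{\alpha/(\alpha+\beta)}+CL^{d+1}\,\frac{m\,\varepsilon^\kappa}{\operatorname{osc}z}.$$
Since $\beta>0$, the first term is at most $m/4$ for large $m$. This proves (9). ∎

## C More General Parametric Dependencies

The proof of Theorem 1 uses the equation only through Lemma 2, and the parameter space only through the inequalities of Hölder and Minkowski. This gives the following extensions.

**Parametric Exponents.** Let $p=p(\tau)$ be measurable with values in $[p^-,p^+]\subset(1,\infty)$. The constants in (5) are bounded on this interval. Theorem 1 therefore holds for jointly measurable $\mathbf u^*$ and ansatz functions satisfying the bound $R$, with the same $\theta$ and with $C$ depending on $p^\pm$.

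**Dirichlet Conditions.** Suppose that $\mathbf u^*(\tau)$ minimizes $E_\tau$ among functions with a prescribed trace, and that the slices of all members of $M$ have this trace. Since $\phi_j(0)=0$, every splice has it too. Lemma 2 and Theorem 1 then hold unchanged.

**Parameter Distributions.** Lebesgue measure on $\mathcal P$ may be replaced throughout by any $\sigma$-finite measure, for instance a sampling distribution or an empirical measure. The constant in Theorem 1 stays the same.
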